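# Tight Limits on Certifying Policies in Uncertain Parametric Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how little data per environment suffices to certify a policy in an uncertain parametric Markov decision process. Existing certificates bound the performance in each sampled environment and then generalise by scenario optimisation. A method that pools the raw data could need much less. We consider $N$ environments with $d$ unknown Bernoulli parameters, possibly shared between transitions, that can be sampled on demand. For fixed risk, confidence and accuracy, and properties of horizon $H\ge d$, the optimal worst-case number of sampled transitions per environment is
$$\Theta\big(\sqrt{dH}+H\min\{1,\,d/\ln N\}\big).$$
Extra environments thus save only a constant factor until there are exponentially many in $d$, and no number of them beats $\sqrt{dH}$. We also determine the dependence on risk, confidence and accuracy up to absolute constants. On every individual model, interval learning over the parameters is within a factor $O(d\ln(2d)\ln N)$ of the best possible method. An example shows that the factor $d$ is nearly attained.

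## 1 Introduction

A safety certificate for an autonomous system should cover conditions that were not met during testing. Uncertain parametric Markov decision processes (upMDPs) model this requirement: each environment is an MDP whose transition probabilities are drawn from an unknown distribution [2]. Schnitzer, Abate and Parker [16] certify policies when the sampled environments are themselves unknown. They learn an interval MDP (IMDP) for each environment, compute a lower bound on the policy's performance there, and combine these bounds by scenario optimisation [8].

Their method spends two resources: environments, and observations within each environment. Consider a drone that is tested on many days. Each day's weather lasts for a limited number of manoeuvres, while further test days may be easy to obtain. If a day is too short to estimate that day's success probability, its IMDP gives a poor bound. The pooled data might still show that bad days are rare. We ask how far environments can replace observations, allowing any method of certification.

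The answer is governed by the least degree of a bounded polynomial that separates good environments from bad ones. The main tool is a compression lemma. The mean output of any adaptive procedure that draws $m$ samples from $d$ parameters is within $\delta$ of a polynomial of degree $O(\sqrt{m(d+\ln(1/\delta))})$. This lemma drives both the lower and the upper bounds.

In summary, we contribute: (1) a lower bound for every model, which is tight when there are enough environments (Theorem 1); (2) a limit on the improvement over interval learning on every model (Theorem 2); (3) the complete worst-case trade-off between the two resources (Theorem 3); (4) an example where pooling reduces an almost linear number of samples to a constant, using polynomially many environments (Theorem 4). Full proofs are in Appendix A.

### 1.1 Related Work

The successor [18] of [16] replaces IMDPs by confidence bounds from rollouts. The work in [17] learns confidence regions in parameter space, preserving dependencies between transitions. These methods estimate one environment at a time. Our lower bounds apply to them and also to methods that never form such an estimate.

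The closest statistical results concern populations of coins, which is the case $d=H=1$. With $L$ flips of each of $N$ coins, biases can be resolved to order $(L\min\{L,\ln N\})^{-1/2}$. This was shown for Wasserstein estimation, in ranges of $L$, by Tian et al. [19] and Vinayak et al. [20]. Lin et al. [12], building on work of Zhang and Amini, established it for threshold functionals for all $N$ and $L$. Lee and Valiant [11] determine the total adaptive cost when the biases have a gap. A multivariate Wasserstein upper bound appears in [19].

Treating a whole run as one flip transfers the univariate upper bounds to policies, at a cost linear in $H$. We do not claim that rate, at constant risk, as new. We determine when it is optimal and give the smaller optimal rate when it is not. To our knowledge, the joint dependence on $d$, $H$ and $N$ and the model-by-model bounds are new.

We borrow several techniques. Univariate forms of the compression lemma appear in [14, 5], and its proof uses amplitudes as in the polynomial method [4]. Lemma 3(a) is a prefactor-free form of a coefficient bound in [20], using an inequality of the kind in [9]. Lemma 4 combines an overlap argument in the spirit of [13] with minimax duality as in [15]. The hard models use symmetrisation and block composition of dual polynomials (see [6]), and the code pairs of Calderbank and Shor [7].

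## 2 Preliminaries

**Definition 1 (Simple upMDP).** A *simple* parametric MDP [10] has parameter space $\Theta=(0,1)^d$. Each state-action pair either has a known successor distribution or is *uncertain*. An uncertain pair has two known successors, with probabilities $\theta_j$ and $1-\theta_j$ for a known index $j$. Every index occurs. A simple upMDP adds an arbitrary unknown distribution $\mathbb P$ on $\Theta$.

These models are graph preserving. Pairs may share an index, which is the parameter tying of [16]. A *sample* is the successor of a chosen uncertain pair in one environment, that is, a flip of a coin with bias $\theta_j$.

**Definition 2 (Instance).** An *instance* consists of a simple parametric MDP, a fixed policy with measurable performance $J\colon\Theta\to\mathbb R$, a threshold $\tau$ and an accuracy $\Delta>0$. We put
$$B=\{\theta:J(\theta)<\tau\},\qquad G=\{\theta:J(\theta)\ge\tau+\Delta\},$$
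and assume that both sets are nonempty. The *violation risk* is $\mathbb P(B)$.

**Definition 3 (Test).** An *$m$-test* is a randomised procedure that adaptively draws at most $m$ samples from one environment and outputs a real number. It has *weight* $W$ if all outputs lie in $[-W,W]$. Its *mean* is its expected output, which is a polynomial in $\theta$ of degree at most $m$.

An instance has *horizon* $H$ if $J$ is the probability of an event that is decided within $H$ uncertain transitions. One run is then an $H$-test with outputs in $\{0,1\}$ and mean $J$. This covers step-bounded reach-avoid properties under arbitrary policies and, by randomised rounding, step-bounded returns in $[0,1]$.

Degrees are total degrees, and $T_u$ is the Chebyshev polynomial of degree $u$. The letters $c,C$ and the notation $O,\Theta$ refer to absolute positive constants unless stated otherwise.

## 3 Limits of Policy Certification for upMDPs

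Fix a risk bound $\varepsilon\in(0,1/4]$ and a confidence parameter $\eta\in(0,1/4]$. Call $\mathbb P$ *bad* if $\mathbb P(B)>\varepsilon$, and *good* if $\mathbb P(G)\ge1-\varepsilon/2$.

> **Problem 1.** An *$(N,L)$-certifier* receives $N$ independent environments from $\mathbb P$ and draws at most $L$ samples from each, adaptively and in any order. It must reject every bad $\mathbb P$ and accept every good $\mathbb P$, each with probability at least $1-\eta$. Find the least $L$, denoted $L^*(N)$, for which such a certifier exists.

Suppose a method returns a guarantee $\tilde J$ with risk bound $\varepsilon$ and confidence $1-\eta$, as in [16]. Accepting when $\tilde J\ge\tau$ then meets the first requirement. The second requirement says that the guarantee is tight. Lower bounds for Problem 1 therefore apply to all tight methods of this kind.

Throughout, we write
$$\ell=\ln\frac1\varepsilon,\qquad \lambda=\ln\frac{N}{\ln(1/\eta)},\qquad N_0=\Big\lceil\frac{500\ln(1/\eta)}{\varepsilon}\Big\rceil.$$
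We assume $N\ge N_0$, which is the usual scenario sample size up to a constant. In particular, $\lambda\ge\ell>1$.

### 3.1 Sample Complexity of a Fixed Model

**Definition 4 (Separator).** A *separator* is a polynomial $q$ with $0\le q\le1$ on $\Theta$, $q\ge3/4$ on $B$, and $q\le\varepsilon/8$ on $G$. The *degree* $R$ of an instance is the least degree of a separator, or $\infty$ if there is none.

**Theorem 1.** *Every instance satisfies*
$$L^*(N)\ \ge\ c\Big(R+\frac{R^2}{\lambda+d}\Big).$$
*If $\lambda\ge24d+13\ell$, then $L^*(N)=\Theta(R+R^2/\lambda)$.*

*Proof (sketch).* By duality, a certifier yields a single $L$-test of weight $4e^\lambda$ whose mean is nearly a separator. Compression lowers its degree to $O(\sqrt{L(\lambda+d)})$. Conversely, a separator is the mean of an $L$-test of weight $e^{O(d+R^2/L)}$, and we average this test over the environments. ∎

No horizon is assumed here. The theorem also covers unbounded reachability, expected rewards and temporal logic properties.

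### 3.2 Near-Optimality of Interval Learning

The *interval certifier* follows the scheme of [16]. In each environment, it samples every parameter $n$ times and forms Clopper–Pearson intervals with error $\gamma/(2d)$ in each tail, where $\gamma=\varepsilon/8$. It takes the infimum of $J$ over the resulting box. It accepts if at most an $11\varepsilon/16$ fraction of these infima lie below $\tau$, which amounts to comparing an order statistic with $\tau$.

If no parameter is shared, the infimum is the robust value of the learned IMDP. Otherwise it keeps the ties between transitions, and the IMDP relaxation may be more conservative.

**Theorem 2.** *If an instance has any $(N,L)$-certifier, then the interval certifier solves Problem 1 with $N_0$ environments whenever*
$$n\ \ge\ C\,L\min\{L,\lambda\}\ln(d/\varepsilon).$$

*Proof (sketch).* In the coordinates $\arcsin\sqrt{\theta_j}$, the mean of the extracted test is entire, bounded on the reals, and of controlled growth. The three-lines theorem bounds its slope. This forces $B$ and $G$ apart by more than the diameter of the box. ∎

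Thus no method improves the per-environment budget of interval learning by more than a factor $O(d\lambda\ln(d/\varepsilon))$ on any model. Even unlimited environments gain at most a square root beyond the factor $d\ln(d/\varepsilon)$.

### 3.3 Trading Samples for Environments

We now give the main result.

**Theorem 3.** *Let $d,H\ge1$ and $\Delta\le1/100$, and put $k=\ell/\Delta$ and $D=\min\{d,Hk\}$. Over all instances with at most $d$ parameters, horizon $H$ and accuracy $\Delta$,*
$$\max L^*(N)=\Theta\left(\frac{Hk^2}{\lambda}+\frac{HkD}{\lambda+D}+\sqrt{Hk(k+D)}\right).\tag{1}$$
*The lower bound holds for reachability in acyclic parametric Markov chains of size polynomial in $d$ and $H$.*

*Proof (sketch).* A univariate polynomial of degree $O(k)$, applied to $J$, is a separator of degree $O(Hk)$. It is the mean of a test of weight $e^{O(k)}$, so it can be compressed to degree $O(\sqrt{Hk(k+d)})$.

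For the lower bound, we split the parameters into $\Theta(k)$ groups of size $d'$. Each group stores a sign that a run can read, but that is invisible to polynomials of degree below $c\sqrt{d'H}$. The performance is an affine function of the average sign. Two laws for this average, one good and one bad, share $\Theta(k)$ moments. The degrees multiply, and Theorem 1 applies. ∎

For $k\le d\le Hk$, the bound has four regimes.

| Environments | Optimal samples per environment |
|---|---|
| $\lambda\le k$ | $Hk^2/\lambda$ |
| $k\le\lambda\le d$ | $Hk$ |
| $d\le\lambda\le\sqrt{Hkd}$ | $Hkd/\lambda$ |
| $\lambda\ge\sqrt{Hkd}$ | $\sqrt{Hkd}$ |

If $N\le\varepsilon^{-O(1)}\ln(1/\eta)$, the optimum is $\Theta(H\ln(1/\varepsilon)/\Delta^2)$. Estimating each environment separately from rollouts attains this, so that approach is worst-case optimal at the usual sample sizes. The second regime is a plateau, where even an exponential increase in $N$ gains only a constant factor. In the last regime, if $H\gg kd$, the optimal certifier sees far fewer transitions in each environment than a single run contains.

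### 3.4 Extensions and Limitations

**Trajectories.** Generating trajectories under any exploration policy is a special case of adaptive sampling. All our lower bounds therefore hold for the trajectory access of [16]. The upper bound $O(Hk+Hk^2/\lambda)$, which covers the first two regimes, uses only runs of the given policy. The other upper bounds choose which pair to sample, as a simulator allows. If each parameter can be triggered surely by a trajectory of length $\kappa$, they hold for trajectories at $\kappa$ steps per sample.

**Scope.** The worst-case lower bound applies to general upMDPs, since these include the simple ones. The matching upper bound and Theorems 1 and 2 are proved for simple models. All savings concern the budget per environment rather than the total. We have not optimised constants or running time.

## 4 An Example with Polynomially Many Environments

In the worst case, polynomially many environments save only a logarithmic factor. On particular models they save much more, because a low-degree polynomial can be hard to evaluate at a single point. We use the Forrelation polynomials of Aaronson and Ambainis [1] and the query lower bound of Bansal and Sinha [3].

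**Theorem 4.** *Fix $\varepsilon$ and an integer $t\ge2$, and let $\Delta=2^{-5t-3}$. For infinitely many $d$ there is a reachability instance on an acyclic chain with $d$ parameters and $d^{O(1)}$ states such that:*

1. *there is a certifier with $L=O(1)$ and $N=d^{O(1)}\ln(1/\eta)$;*
2. *telling $B$ from $G$ in a single environment, with success probability $2/3$, requires $\Omega((d/\ln d)^{1-1/t})$ samples.*

*The implied constants depend on $t$ and $\varepsilon$.*

Part 2 applies to every bound $\hat J$ with $\Pr\{J-\Delta\le\hat J\le J\}\ge2/3$, whether it comes from IMDPs or from statistical model checking. Hence the factor $d$ in the total budget $dn$ of Theorem 2 cannot be replaced by a smaller power of $d$, even with the best single-environment estimator.

## 5 Conclusion

We have determined how far sampled environments can replace sampled transitions when certifying a policy in a simple upMDP. Estimating environments separately is worst-case optimal at the usual scenario sample sizes, although pooling can gain almost a factor $d$ on particular models. For fixed risk and accuracy and $d\le H$, the final limit is $\Theta(\sqrt{dH})$ transitions per environment. A model-by-model characterisation under trajectory access alone remains open.

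## References

1. Aaronson, S., Ambainis, A.: Forrelation: a problem that optimally separates quantum from classical computing. SIAM J. Comput. (2018)
2. Badings, T., Cubuktepe, M., Jansen, N., Junges, S., Katoen, J.-P., Topcu, U.: Scenario-based verification of uncertain parametric MDPs. STTT (2022)
3. Bansal, N., Sinha, M.: $k$-Forrelation optimally separates quantum and classical query complexity. STOC (2021). arXiv:2008.07003
4. Beals, R., Buhrman, H., Cleve, R., Mosca, M., de Wolf, R.: Quantum lower bounds by polynomials. J. ACM (2001)
5. Bogdanov, A., Mande, N., Thaler, J., Williamson, C.: Approximate degree, secret sharing, and concentration phenomena. RANDOM (2019)
6. Bun, M., Thaler, J.: Approximate degree in classical and quantum computing. Found. Trends Theor. Comput. Sci. (2022)
7. Calderbank, A.R., Shor, P.W.: Good quantum error-correcting codes exist. Phys. Rev. A (1996)
8. Campi, M.C., Garatti, S.: A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. J. Optim. Theory Appl. (2011)
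9. Gopalan, P., Yehudayoff, A.: Concentration for limited independence via inequalities for the elementary symmetric polynomials. Theory Comput. (2020)
10. Junges, S., Katoen, J.-P., Pérez, G.A., Winkler, T.: The complexity of reachability in parametric Markov decision processes. J. Comput. Syst. Sci. (2021)
11. Lee, J.C.H., Valiant, P.: Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. SODA (2021)
12. Lin, W., He, R., Liang, P., Chen, J.: Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates. arXiv:2612.48663
13. Maurer, U., Pietrzak, K., Renner, R.: Indistinguishability amplification. CRYPTO (2007)
14. Newman, D.J., Rivlin, T.J.: Approximation of monomials by lower degree polynomials. Aequationes Math. (1976)
15. Polyanskiy, Y., Wu, Y.: Dualizing Le Cam's method for functional estimation. arXiv:1902.05616
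16. Schnitzer, Y., Abate, A., Parker, D.: Certifiably robust policies for uncertain parametric environments. TACAS (2025). arXiv:2408.03093
17. Schnitzer, Y., Abate, A., Parker, D.: Robust parameter learning for uncertain MDPs. arXiv:2605.01339
18. Schnitzer, Y., Jackermeier, M., Abate, A., Parker, D.: Probabilistic performance guarantees for multi-task reinforcement learning. ICML (2026). arXiv:2602.02098
19. Tian, K., Kong, W., Valiant, G.: Learning populations of parameters. NeurIPS (2017)
20. Vinayak, R.K., Kong, W., Valiant, G., Kakade, S.M.: Maximum likelihood estimation for learning populations of parameters. ICML (2019)

## A Derivations and Proofs

We first relate certifiers, tests and polynomials, and then derive the theorems. Put $\zeta=\varepsilon/100$. Bounds on a polynomial over $\Theta$ extend to $[0,1]^d$ by continuity.

### A.1 Certifiers, Tests and Polynomials

**Lemma 1 (Aggregation).** *Suppose the mean of an $L$-test is a separator. Then $L^*(N)\le L$ if the outputs lie in $\{0,1\}$, or if the test has weight $W$ and $N\ge512W^2\varepsilon^{-2}\ln(1/\eta)$. The latter condition holds when $W\le e^{\lambda/4}$ and $\lambda\ge13\ell$.*

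*Proof.* The expected output exceeds $3\varepsilon/4$ under a bad distribution and is at most $5\varepsilon/8$ under a good one. Accept if the average output is at most $11\varepsilon/16$. For outputs in $\{0,1\}$, the multiplicative Chernoff bounds give error at most $e^{-\varepsilon N/480}\le\eta$. For weight $W$, Hoeffding's inequality gives error at most $e^{-N\varepsilon^2/(512W^2)}$. Finally, $512\varepsilon^{-2}\le\varepsilon^{-13/2}$. ∎

**Lemma 2 (Compression).** *Let $f$ be the mean of an $m$-test of weight $1$, with $m\ge1$, and let $0<\delta\le1$. Some polynomial of degree at most $\rho=\sqrt{8m(4d+\ln(1/\delta))}$ is within $\delta$ of $f$ on $[0,1]^d$.*

*Proof.* We first remove adaptivity. Give each coin a tape of independent flips, which the test reads in order. Put $w=\lceil m/d\rceil$. An execution has *type* $a\in\mathbb N^d$ if, for each $j$, its number of reads from tape $j$, divided by $w$ and rounded up, is $a_j$. Every type satisfies
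$$\sum_j a_j\le2d,\qquad \sum_j a_jw\le m+d(w-1)\le2m.$$
There are thus at most $\binom{3d}{d}\le8^d$ types. Write $f=\sum_af_a$, where $f_a$ is the expectation of the output times the indicator of type $a$. Then $f_a=\mathbb E F$ for a function $F$ of the first $a_jw$ entries of each tape $j$, with $|F|\le1$.

Fix $a$ and put $M=\sum_ja_jw$ and $\theta_j=\sin^2\phi_j$. Define the unit vector
$$\psi(\phi)=\bigotimes_j(\cos\phi_j,\sin\phi_j)^{\otimes a_jw}.$$
Regarding $F$ as a diagonal matrix, we have $f_a=\langle\psi,F\psi\rangle$. The vectors $u_\pm=(1,\mp\mathrm i)/\sqrt2$ are orthonormal, and $(\cos x,\sin x)=(e^{\mathrm ix}u_++e^{-\mathrm ix}u_-)/\sqrt2$. Therefore
$$\psi=2^{-M/2}\sum_{s\in\{\pm1\}^M}e^{\mathrm i\,S(s)\cdot\phi}\,u_s,$$
where the $u_s$ are orthonormal and $S_j(s)$ is the sum of the signs belonging to tape $j$.

Let $\tilde\psi$ keep the terms with $\|S(s)\|_1\le\rho$. Hoeffding's inequality for uniform $s$, applied to each of the $2^d$ sums $\sum_j\pm S_j$, gives
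$$\|\psi-\tilde\psi\|^2=\Pr_s\{\|S(s)\|_1>\rho\}\le2^de^{-\rho^2/(4m)}.$$
The real function $\langle\tilde\psi,F\tilde\psi\rangle$ is within $2\|\psi-\tilde\psi\|$ of $f_a$. Its frequencies $S(s)-S(s')$ have the form $2\nu$, with $\nu\in\mathbb Z^d$ and $\|\nu\|_1\le\rho$.

Average this function over all sign changes of the $\phi_j$. This leaves $f_a$ unchanged. The result is a combination of the products $\prod_j\cos(2\nu_j\phi_j)=\prod_jT_{|\nu_j|}(1-2\theta_j)$, so it has degree at most $\rho$ in $\theta$. Summing over types gives error at most $2(8\sqrt2)^de^{-\rho^2/(8m)}\le\delta$. ∎

If $0\le p\le1$ and $|\tilde p-p|\le\zeta$, then $(\tilde p+\zeta)/(1+2\zeta)$ lies in $[0,1]$ and within $2\zeta$ of $p$. Applying Lemma 2 with $\delta=\zeta/W$ thus gives the following.

**Corollary 1.** *Suppose the mean $p$ of an $m$-test of weight $W\ge1$ takes values in $[0,1]$. Then some $[0,1]$-valued polynomial of degree $O(\sqrt{m(d+\ell+\ln W)})$ is within $2\zeta$ of $p$.*

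The next lemma turns polynomials into tests.

**Lemma 3 (Estimation).** *Let $p$ have degree at most $r$, where $r\ge1$ is an integer, and let $|p|\le1$ on $[0,1]^d$.*

*(a) If $d=1$ and $h\ge r$, then $p$ is the mean of an $h$-test of weight $e^{41r^2/h}$. Its output depends only on the number of heads and is linear in $p$.*

*(b) If $L\ge3r$, then $p$ is the mean of an $L$-test of weight $e^{3d+738r^2/L}$.*

*Proof.* (a) Let $X_1,\dots,X_h$ be the flips, and let $e_i$ be the $i$th elementary symmetric polynomial. For each fixed $x$,
$$\hat p=\sum_{i=0}^r\frac{p^{(i)}(x)}{i!}\,\frac{e_i(X_1-x,\dots,X_h-x)}{\binom hi}$$
has mean $p(\theta)$ and depends only on the number of heads. There is only one such estimator, because the Bernstein polynomials are linearly independent. So $\hat p$ does not depend on $x$, and we may evaluate it at $x=h^{-1}\sum_tX_t$. If $x\in\{0,1\}$, then $\hat p=p(x)$. Otherwise put $s=\sqrt{x(1-x)}$.

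Bernstein's ellipse inequality states that $|p(z)|\le e^{rg}$ for complex $z$, where $g\ge0$ satisfies $\cosh g=|z|+|1-z|$. By Cauchy–Schwarz,
$$\cosh^2g\le\frac{|z|^2}{x}+\frac{|1-z|^2}{1-x}=1+\frac{|z-x|^2}{s^2}.$$
Hence $g\le\sinh g\le|z-x|/s$. Cauchy's estimate at radius $is/r$ gives $|p^{(i)}(x)|/i!\le(er/(is))^i$.

The numbers $X_t-x$ sum to zero, so the arithmetic-geometric mean inequality gives
$$\prod_t|1+z(X_t-x)|^2\le(1+s^2|z|^2)^h\le e^{hs^2|z|^2}.$$
Cauchy's estimate at $|z|^2=i/(hs^2)$ yields $|e_i|\le(ehs^2/i)^{i/2}$. Also $e_1=0$ and $\binom hi\ge(h/i)^i$. With $A=e^3r^2/h$, we obtain
$$|\hat p|\le1+\sum_{i\ge2}(A/i)^{i/2}.$$
The term $i=2t$ is at most $(A/2)^t/t!$. The term $i=2t+1$ is at most $(A/2)^t/t!+A^{t+1}/(t+1)!$. Therefore
$$|\hat p|\le1+2(e^{A/2}-1)+(e^A-1)\le e^{2A}\le e^{41r^2/h}.$$

(b) Put $w=\lceil r/d\rceil$. For $a\in\mathbb N$, let $\Pi_a$ multiply the coefficient of $T_\nu(2\theta-1)$ by $\max\{0,1-|\nu-aw|/w\}$. These operators sum to the identity. With $2\theta-1=\cos\alpha$, the operator $\Pi_0$ is convolution with a Fejér kernel. For $a\ge1$, $\Pi_a$ is convolution with that kernel times $2\cos(aw\alpha)$. Each therefore has norm at most $2$ in the supremum norm.

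Applying them in every coordinate gives $p=\sum_{a\in\mathbb N^d}p_a$ with $|p_a|\le2^d$. If $p_a\ne0$, some $\nu\in\mathbb N^d$ with $\|\nu\|_1\le r$ satisfies $|\nu_j-a_jw|\le w-1$ for all $j$. Hence $\sum_ja_j\le2d$, and at most $8^d$ pieces are nonzero. The degree $r_j$ of $p_a$ in $\theta_j$ is at most $\nu_j+2(w-1)$, so $\sum_jr_j\le3r$.

Put $t=\lfloor L/(3r)\rfloor\ge L/(6r)$ and flip coin $j$ exactly $tr_j$ times. Applying (a) to one coordinate after another estimates $p_a$ with weight $2^d\exp(41\sum_jr_j/t)\le2^de^{738r^2/L}$. Choose a nonzero piece uniformly at random and multiply its estimate by the number of such pieces. The claim follows from $16^d\le e^{3d}$. ∎

Finally, we extract a single test from an arbitrary certifier.

**Lemma 4 (Extraction).** *If an $(N,L)$-certifier exists, then some $L$-test of weight $4e^\lambda$ has a mean $p$ with $0\le p\le1$ on $\Theta$, $p\ge1/2$ on $B$, and $p\le4\varepsilon/7$ on $G$.*

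*Proof.* We may assume that exactly $L$ samples are drawn from each environment. Fix a good $\mathbb P_0$ and a bad $\mathbb P_1$. A transcript $t$ of one environment is a sequence of coin indices and outcomes. Let $P_b(t)$ be the $\mathbb P_b$-expectation of the product of its outcome probabilities. Put $\omega(t)=\min\{P_0(t),P_1(t)\}$ if $t$ has length $L$. For shorter transcripts, put
$$\omega(t)=\min_j\big(\omega(t,j,0)+\omega(t,j,1)\big).$$

Fix the certifier's internal randomness, and label each node of its decision tree with $\prod_{i=1}^N\omega(t_i)$, where $t_i$ is the current transcript of environment $i$. The labels of two children sum to at least that of their parent. So the leaf labels sum to at least $\omega(\emptyset)^N$. Each leaf has probability at least its label under both distributions, and its answer is wrong for one of them. Averaging over the internal randomness gives $\omega(\emptyset)^N\le2\eta\le\sqrt\eta$. Hence
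$$1-\omega(\emptyset)\ge1-\exp(-e^{-\lambda}/2)\ge e^{-\lambda}/4.$$

Consider the test that follows the minimising indices and outputs the sign of $P_1(t)-P_0(t)$. Its mean $f$ satisfies
$$\mathbb E_{\mathbb P_1}f-\mathbb E_{\mathbb P_0}f=2(1-\omega(\emptyset))\ge e^{-\lambda}/2.$$
The means of $L$-tests of weight $1$ form a polytope. The pairs $(\mathbb P_0,\mathbb P_1)$ form a convex set and enter only through finitely many moments. By the minimax theorem, a single such mean $f$ satisfies $\mathbb E_{\mathbb P_1}f-\mathbb E_{\mathbb P_0}f\ge e^{-\lambda}/2$ for all pairs.

Put $p=(f-\inf f)/(\sup f-\inf f)$, which is the mean of an $L$-test of weight $4e^\lambda$. Take $\theta\in G$ and $\theta'\in B$. Let $\mathbb P_0$ put mass $1-\varepsilon/2$ on $\theta$ and the rest where $p$ is nearly $1$. Let $\mathbb P_1$ put mass slightly above $\varepsilon$ on $\theta'$ and the rest where $p$ is nearly $0$. In the limit,
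$$(1-\varepsilon/2)\,p(\theta)+\varepsilon/2\le\varepsilon\,p(\theta').$$
Thus $p(\theta')\ge1/2$ and $p(\theta)\le\varepsilon/(2-\varepsilon)\le4\varepsilon/7$. ∎

### A.2 Derivation of Theorem 1

Let $A(y)=\Pr\{\mathrm{Bin}(n_0,y)\ge0.45n_0\}$, a polynomial that maps $[0,1]$ into itself. For a large enough absolute constant $n_0$, we have $A\ge3/4$ on $[0.49,1]$. We also have $A(y)\le2^{n_0}y^{0.45n_0}\le y/5$ on $[0,0.15]$, because $2\cdot0.15^{0.45}<1$. So $A\circ p$ is a separator whenever $p$ is a $[0,1]$-valued polynomial that is at least $0.49$ on $B$ and at most $0.6\varepsilon$ on $G$.

Given an $(N,L)$-certifier, this applies to the polynomial of Lemma 4, so $R=O(L)$. It also applies to its approximation from Corollary 1, so $R=O(\sqrt{L(d+\lambda)})$. These two inequalities give the lower bound.

For the upper bound, apply Lemma 3(b) to a separator of degree $R$, with $L=3R+\lceil8\cdot738R^2/\lambda\rceil$. If $\lambda\ge24d+13\ell$, the weight is at most $e^{\lambda/4}$ and Lemma 1 applies. ∎

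### A.3 Derivation of Theorem 2

Let $p$ come from Lemma 4, and put $\Lambda=\lambda+\ln4$ and $K=\sqrt{L\min\{L,\Lambda\}}$. Use the coordinates $\phi_j=\arcsin\sqrt{\theta_j}$. Let $\phi$ represent a point of $G$ and $\phi+\rho v$ a point of $B$, with $\rho>0$ and $\|v\|_\infty=1$.

The entire function $g(z)=p(\sin^2(\phi+zv))$ satisfies $|g|\le1$ on the real line. For complex $\theta$, induction over the decision tree gives
$$|p(\theta)|\le e^\Lambda\max_j(|\theta_j|+|1-\theta_j|)^L.$$
Since $|\sin(x+\mathrm iy)|^2+|\cos(x+\mathrm iy)|^2=\cosh2y$, it follows that
$$|g(x+\mathrm iy)|\le e^\Lambda(\cosh2y)^L\le\exp\big(\Lambda+2L\min\{y^2,|y|\}\big).$$
At $|y|=\Lambda/K$ this is at most $e^{3\Lambda}$. Hadamard's three-lines theorem gives $|g(x+\mathrm iy)|\le e^{3K|y|}$ for $|y|\le\Lambda/K$. Cauchy's estimate at radius $1/(3K)$ then gives $|g'|\le3eK$ on the real line. As $g(\rho)-g(0)\ge1/2-1/7$, we conclude that $\rho\ge1/(23K)$.

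Let $\hat\theta_j$ be the empirical frequency. By the Chernoff bound, every $\theta_j$ in its Clopper–Pearson interval satisfies $n\,\mathrm{KL}(\hat\theta_j\|\theta_j)\le\ln(2d/\gamma)$. Jensen's inequality gives
$$\mathrm{KL}(\hat\theta_j\|\theta_j)\ge-2\ln\cos(\hat\phi_j-\phi_j)\ge(\hat\phi_j-\phi_j)^2.$$
So if $n>46^2K^2\ln(2d/\gamma)$, no box meets both $B$ and $G$.

The box contains the true parameter with probability at least $1-\gamma$. Consider the test that outputs $1$ if the box meets $B$, and $0$ otherwise. Its mean is at least $1-\gamma$ on $B$ and at most $\gamma=\varepsilon/8$ on $G$. The rule of Lemma 1 for this test is exactly the interval certifier. ∎

### A.4 Derivation of Theorem 3: Upper Bound

Perform $m=\lceil2\ln(1/\zeta)/\Delta^2\rceil$ runs. Output $1$ if the success frequency is below $\tau+\Delta/2$, and $0$ otherwise. By Hoeffding's inequality, the mean is at least $1-\zeta$ when $J\le\tau$ and at most $\zeta$ when $J\ge\tau+\Delta$. Lemma 1 gives $L^*(N)=O(Hk^2/\ell)$.

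Now view a run as a flip of one coin with bias $J$. Corollary 1 with $d=1$ gives a polynomial $q_0\colon[0,1]\to[0,1]$ of degree $r=O(\sqrt{m\ell})=O(k)$, with
$$q_0\ge1-3\zeta\ \text{ on }[0,\tau],\qquad q_0\le3\zeta\ \text{ on }[\tau+\Delta,1].\tag{2}$$
By Lemma 3(a), for each $h\ge r$ the separator $q_0\circ J$ is the mean of an $Hh$-test of weight $e^{41r^2/h}$. If $\lambda\ge13\ell$, take $h=r+\lceil164r^2/\lambda\rceil$ and apply Lemma 1. Otherwise use the previous paragraph. In both cases,
$$L^*(N)=O(Hk+Hk^2/\lambda).\tag{3}$$

Next take $h=r$ and apply Corollary 1 to $q_0\circ J$ as a function of all the parameters. The result is at least $1-5\zeta$ on $B$ and at most $5\zeta$ on $G$. Hence
$$R=O\big(\sqrt{Hr(d+\ell+r)}\big)=O\big(\sqrt{Hk(k+d)}\big).\tag{4}$$

If $d<Hk$ and $\lambda\ge24d+13\ell$, then (4) and Theorem 1 give the upper bound in (1). Otherwise $d\ge Hk$, or $\lambda\le48D$, or $\lambda\le26\ell\le k$. In these cases the third, second or first term of (1), respectively, is at least $cHk$, so (3) suffices. ∎

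### A.5 Derivation of Theorem 3: Lower Bound

If a good and a bad distribution agree on all polynomials of degree at most $r$, then $R>r$, because a separator has different expectations under them. We construct finitely supported distributions on the closed cube, with strict inequalities for $J$. For small $\xi>0$, the map $\theta_j\mapsto\xi+(1-2\xi)\theta_j$ moves them into $\Theta$ and preserves both the inequalities and the agreement of moments.

We begin with the laws of the performance.

**Lemma 5.** *There are an integer $n$ with $ck\le n\le k$, and distributions $\mu_0,\mu_1$ on $[-1,1]\cap\frac1{13n}\mathbb Z$ with equal moments up to order $2n$, such that $\mu_1\{0\}>\varepsilon$ and $\mu_0\{y<5\Delta\}\le\varepsilon/2$.*

*Proof.* Put $j=\lfloor\ell/36\rfloor$, $a=\max\{j,1/13\}$ and $n=\lfloor a/(5\Delta)\rfloor$. Then $n\ge\max\{1,20j\}$ and $ck\le n\le k$.

Below we choose a set $X\subset[-n,n]\cap\frac1{13}\mathbb Z$ of at least $2n+2$ nodes that contains $0$ and avoids $(0,a)$. Let $F(z)=\prod_{x\in X}(z-x)$ and $\sigma(x)=F'(0)/F'(x)$ for $x\in X$. The signed measure $\sigma$ is a multiple of a divided difference, so it annihilates polynomials of degree at most $2n$. Its signs alternate, $\sigma(0)=1$, and
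$$|\sigma(x)|=\prod_{y\in X\setminus\{0,x\}}\frac{|y|}{|x-y|}\qquad(x\ne0).$$
For a nonzero integer $x$, the corresponding product over the integers $y\in[-n,n]\setminus\{0,x\}$ equals
$$\frac{n!^2}{(n+x)!\,(n-x)!}\le1.\tag{5}$$
Writing $\sigma^\pm$ for the positive and negative parts, we claim that
$$\sum_{x<0}|\sigma(x)|\le\frac1{17},\qquad \frac{3\varepsilon}2\,\sigma^-(X)\le1.\tag{6}$$

*Case $j=0$.* Take $X=\{-n,\dots,n\}\cup\{1/13,2/13\}$. By (5), nonzero integers satisfy
$$|\sigma(x)|\le\frac2{|(13x-1)(13x-2)|}\le\frac1{66x^2},$$
and so contribute at most $1/20$ in total. Moreover $\sigma(2/13)>0$, and $|\sigma(1/13)|=2\prod_{y=1}^n(1-(13y)^{-2})^{-1}\le2.02$. Thus $\sigma^-(X)\le2.1$, and (6) follows from $\varepsilon\le1/4$.

*Case $j\ge1$.* Let $Z=(j,2j]\cap\frac1{13}\mathbb Z$ and $Y=Z\setminus\mathbb Z$, so that $|Y|=12j$. Take
$$X=\{0\}\cup\{x\in\mathbb Z:j<|x|\le n\}\cup Y.$$
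For a nonzero integer node $x$, put $u=|x|/j$. Omitting the nodes $\pm1,\dots,\pm j$ multiplies (5) by $\prod_{i\le j}(x^2/i^2-1)\le(eu)^{2j}$. Hence
$$|\sigma(x)|\le(eu)^{2j}\prod_{y\in Y}\frac y{|x-y|}.$$
We bound three ranges of nodes.

- For $x<-j$, each factor in the product is at most $(1+u/2)^{-1}\le\frac23u^{-1/3}$. Thus $|\sigma(x)|\le17^{-j}u^{-2}$, and these terms sum to at most $j17^{-j}\le1/17$.
- For $x>2j$, we have $x-y\ge(u/2)(2j-y)$, and the numbers $13(2j-y)$ are distinct positive integers. The product is therefore at most $(2/u)^{12j}(26j)^{12j}/(12j)!\le(2/u)^{12j}e^{26j}$. These terms sum to at most $2j(2e)^{2j}e^{26j}\le e^{31j}$.
- For $x\in Z$, use the original product formula. The pairs $\pm y$ with $y>2j$ contribute at most $\prod_{y>2j}(1-4j^2/y^2)^{-1}=\binom{4j}{2j}\le16^j$. The other negative nodes contribute at most $1$. Number the $M=13j$ points of $Z$ from $0$. For the $i$th point, the rest of $Z$ contributes at most $(2M)^{M-1}/(i!\,(M-1-i)!)$, and these numbers sum to at most $(4e)^M$. The total is at most $16^j(4e)^{13j}\le e^{34j}$.

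So $\sum_x|\sigma(x)|\le e^{35j}$. Since $\varepsilon\le e^{-36j}$, this proves (6).

The measures $\frac{3\varepsilon}2\sigma^+$ and $\frac{3\varepsilon}2\sigma^-$ have equal mass, which is at most $1$. Complete both to probability measures by the same atom at $n$, and divide all locations by $n$. Call the results $\mu_1$ and $\mu_0$. Their moments agree up to order $2n$, and $\mu_1\{0\}=3\varepsilon/2$. As $a/n\ge5\Delta$, we have $\mu_0\{y<5\Delta\}\le3\varepsilon/34$. ∎

In both constructions below, we draw $y$ from $\mu_0$ or $\mu_1$ and then draw $\theta$ so that $J(\theta)=1/2+y/4$. With $\tau=1/2+\Delta/8$, the first choice gives a good distribution and the second a bad one, with strict inequalities for $J$.

**One parameter.** The *$u$-encoding* of $y=\cos\alpha$ chooses a uniformly random $u$th root $w$ of $e^{\mathrm i\alpha}$ and sets $2\theta-1=\operatorname{Re}w$. Then
$$T_u(2\theta-1)=y,\qquad \mathbb E[T_i(2\theta-1)\mid y]=\begin{cases}T_{i/u}(y)&\text{if }u\mid i,\\0&\text{otherwise.}\end{cases}\tag{7}$$

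Take $u=\max\{1,\lfloor\sqrt{H/60}\rfloor\}$. There is an unbiased estimate $\hat T\in[-2,2]$ of $T_u(2\theta-1)$ from the number of heads in $H$ flips. This is immediate for $u=1$ and follows from Lemma 3(a) otherwise. Let the chain count heads and then enter the goal with probability $1/2+\hat T/4$. Under the $u$-encoding, $J=1/2+y/4$.

By (7), the two distributions agree up to degree $2nu$. Thus $R\ge ck\sqrt H$, and Theorem 1 with one parameter gives
$$L^*(N)\ge c\big(k\sqrt H+Hk^2/\lambda\big).\tag{8}$$

**Many parameters.** We store a sign in several coins. A plain parity would lose a logarithmic factor, because each coin would have to be read very reliably. Short error-correcting codes avoid this loss and keep the chain small.

**Lemma 6.** *For integers $1\le d'\le H$, there are an $H$-test on at most $d'$ coins with outputs $\pm1$, and finitely supported distributions $\mathbb Q_{+1},\mathbb Q_{-1}$ of their biases, such that:*

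1. *the mean of the test is $s/2$ at every point in the support of $\mathbb Q_s$;*
2. *$\mathbb Q_{+1}$ and $\mathbb Q_{-1}$ agree on all polynomials of degree below $c\sqrt{d'H}$.*

*The test is implemented by an acyclic chain of size polynomial in $d'$ and $H$.*

*Proof.* Fix an absolute integer constant $K$ such that $\xi=(1-e^{-41/K})/2\le32^{-40}$. If $H<K$, use one coin with bias $0$ or $1$ and take $c\le1/K$. Otherwise replace $d'$ by $\min\{d',\lfloor H/K\rfloor\}$, which loses a constant factor, and put $u=\lfloor\sqrt{H/(Kd')}\rfloor\ge1$.

*Coins.* Store a bit $x$ in a coin by the $u$-encoding of $(-1)^x$. By (7), moments of order below $u$ do not depend on $x$. By Lemma 3(a) and randomised rounding, $Ku^2$ flips produce a sign with mean $e^{-41/K}T_u(2\theta-1)$. This reads $x$ with error probability exactly $\xi$, at every encoded bias.

*Blocks.* Let $b=2t+1$ be the largest odd integer at most $1+\log_2d'$. Then $b\le d'$ and $d'/2<2^b\le2d'$. We claim that there are a subspace $V\subset\mathbb F_2^b$ and a word $v\notin V$ such that all words in
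$$(v+V)\ \cup\ \{w\in V^\perp:w\cdot v=1\}$$
have Hamming weight above $b/20$. This is trivial for $b=1$. For $b\ge3$, take a uniformly random basis $v_1,\dots,v_b$, and put $V=\operatorname{span}(v_1,\dots,v_t)$ and $v=v_{t+1}$. Each of the two sets consists of $2^t$ fixed nonzero combinations of this basis or of its dual. Each such combination is a uniform nonzero word, so it has weight at most $b/20$ with probability at most $2^{-0.7b}$. The claim follows from $2^{t+1-0.7b}<1$.

A block of $b$ coins stores a bit $z$ by choosing a uniform word of $zv+V$ and encoding its coordinates independently. The Fourier coefficient of this random word at $w$ depends on $z$ only if $w\in V^\perp$ and $w\cdot v=1$. So the law of any set of at most $b/20$ coordinates does not depend on $z$.

To decode, fix a minimum-weight representative of each coset of $V\cup(v+V)$. Subtract from the received word its representative, and return the $z$ for which the result lies in $zv+V$. Whether this fails depends only on the pattern of reading errors, and failure requires more than $b/40$ errors. The failure probability is therefore a fixed number $\xi'\le2^b\xi^{b/40}\le16^{-b}$.

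*The sign.* Use $a=\lfloor d'/b\rfloor$ blocks. Under $\mathbb Q_s$, their bits are uniform subject to $(-1)^{z_1+\dots+z_a}=s$, and the blocks are encoded independently. The product of the decoded signs has mean $s(1-2\xi')^a$, where $(1-2\xi')^a\ge1-2d'16^{-b}\ge1/2$. A final randomisation makes the mean exactly $s/2$. The test uses $abKu^2\le H$ flips. It stores only its position, a head count, one block word and a parity, so the chain has polynomial size.

A monomial of degree below $uab/20$ has degree below $ub/20$ in some block. Fewer than $b/20$ coins of that block have exponent at least $u$. The expectation of the monomial given the block bits thus does not depend on this block's bit. The other $a-1$ bits are uniform under both distributions, so the two expectations agree. Finally, $uab/20\ge ud'/40\ge c\sqrt{d'H}$. ∎

Put $g=26n$. If $D<g$, then $D=O(k)$ and (8) already implies the lower bound in (1). Otherwise put $d'=\min\{\lfloor D/g\rfloor,H\}$. Since $D\le Hk$, we have $d'\ge cD/k$.

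Take $g$ disjoint groups of coins as in Lemma 6, which uses at most $D$ parameters. The chain picks a uniformly random group, runs its test, and enters the goal on output $+1$. It has horizon $H$.

Given $y$, choose $s\in\{\pm1\}^g$ uniformly among the vectors with average $y$. This is possible because $g(1+y)/2$ is an integer. Draw group $i$ from $\mathbb Q_{s_i}$, independently. Then $J=1/2+y/4$.

Let $\kappa=c\sqrt{d'H}$ be the degree bound of Lemma 6. A monomial of degree at most $2n\kappa$ has degree at least $\kappa$ in at most $2n$ groups. Its expectation given $s$ therefore depends on at most $2n$ signs. The probability that $i$ specified signs are all positive is a hypergeometric probability, and is a polynomial of degree $i$ in $y$. So the monomial's expectation given $y$ is a polynomial of degree at most $2n$. By Lemma 5, the good and the bad distribution agree on it.

Hence $R>2n\kappa\ge c\sqrt{HkD}$, and Theorem 1 gives
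$$L^*(N)\ge c\Big(\sqrt{HkD}+\frac{HkD}{\lambda+D}\Big).\tag{9}$$
The harder of the instances in (8) and (9) proves the lower bound in (1). ∎

### A.6 Derivation of Theorem 4

Let $n$ be a power of two, $d=tn$ and $\delta=2^{-5t}$. Let $U$ be the orthogonal $n\times n$ Hadamard matrix. For $z=(z_1,\dots,z_t)\in[-1,1]^d$, define
$$\Phi(z)=\frac1n\sum_{i_1,\dots,i_t}z_1(i_1)\,U_{i_1i_2}\,z_2(i_2)\cdots U_{i_{t-1}i_t}\,z_t(i_t).$$
The matrices $U$ and $\operatorname{diag}(z_j)$ have operator norm at most $1$, so $|\Phi|\le1$. We use the following result [3, Corollary 1.4]. On inputs $z\in\{\pm1\}^d$, a randomised decision tree that distinguishes $\Phi(z)\ge\delta$ from $|\Phi(z)|\le\delta/2$ with error at most $1/3$ needs $\Omega(t^{-29}(n/\log(tn))^{1-1/t})$ queries.

Put $z=2\theta-1$ and $\Psi=(1+\Phi)/2$. The chain evaluates each of the $n^t$ terms of $\Phi$ with fresh $\pm1$-valued flips and keeps the running sum. Every evaluated term is $\pm n^{-(t+1)/2}$, so polynomially many states suffice. The sum $\hat\Phi$ has mean $\Phi$ and variance at most $1/n$. The chain clips $\hat\Phi$ to $[-1,1]$ and enters the goal with probability $(1+\hat\Phi)/2$. For large $n$,
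$$|J-\Psi|\le\frac1{2\sqrt n}\le\frac\delta{32}=\frac\Delta4.$$
Set $\tau=1/2+5\delta/16$.

For part 1, note that $\Psi\le\tau+\Delta/4$ on $B$ and $\Psi\ge\tau+3\Delta/4$ on $G$. Take $q_0$ as in (2) for these two thresholds. Then $q_0\circ\Psi$ is a separator of constant degree. As a polynomial in $z$, its coefficients have total absolute value $W=n^{O(1)}$. Choose a monomial with probability proportional to the absolute value of its coefficient, evaluate it with fresh flips, and multiply by $W$ and the sign of the coefficient. This is an $O(1)$-test of weight $W$ with mean $q_0\circ\Psi$, so Lemma 1 applies.

For part 2, vertices with $\Phi\ge\delta$ have $J>\tau+\Delta$, and vertices with $|\Phi|\le\delta/2$ have $J<\tau$. Both $J$ and the acceptance probability of a test are continuous in $\theta$. A test that tells $B$ from $G$ therefore also succeeds at these vertices. There a sample is a query to $z$, and the cited bound applies. ∎
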